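\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\M}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates with Uniformly Stable Algorithms\\ for Every Function Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case generalization error of a uniformly stable algorithm is now known up to a constant factor, following \citet{FV19}, \citet{BKZ20} and \citet{NN26a,NN26b}. These bounds help only if the problem admits an algorithm that is both stable and accurate, and the known general constructions lose a power of the sample size. We show that this loss can be avoided in supervised learning with Lipschitz losses. For every bounded function class and every $\gamma\in[1/n,1]$, we construct an improper $\gamma$-uniformly stable algorithm whose excess risk is at most
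\[
\Rad_n+\sup_{m\ge1}\Big(\Rad_m-\frac{\gamma n}{2m}\Big)
\]
up to logarithmic factors, where $\Rad_m$ is the worst-case Rademacher complexity of the class. For the absolute loss we prove a matching lower bound, again for every class. Thus the best rate obtainable from uniform stability, the Rademacher complexity and the minimax rate agree up to logarithmic factors. The main step is to show that an approximate empirical risk minimizer can be made uniformly stable by a modification that is small in $L_1$.
\end{abstract}

\section{Introduction}

Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be drawn independently from an unknown distribution $P$ on $\X\times\Y$. A learning algorithm $A$ turns $S$ into a predictor $A_S:\X\to[-1,1]$. We fix a loss $\ell:[-1,1]\times\Y\to[0,2]$ that is $1$-Lipschitz in its first argument, and write
\[
R(h)=\E_{(X,Y)\sim P}\,\ell(h(X),Y),\qquad R_S(h)=\frac1n\sum_{i=1}^n\ell(h(x_i),y_i)
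\]
for the risk and the empirical risk. Given a class $\F\subset[-1,1]^\X$, the goal is to make the \emph{excess risk} $R(A_S)-\inf_{f\in\F}R(f)$ small for every $P$.

We call $A$ \emph{$\gamma$-stable} if, for all samples $S,S'$ that differ in one example,
\begin{equation}\label{eq:stab}
\sup_{x\in\X}|A_S(x)-A_{S'}(x)|\le\gamma .
\end{equation}
This implies uniform stability in the sense of \citet{BE02}, namely $|\ell(A_S(x),y)-\ell(A_{S'}(x),y)|\le\gamma$ for all $(x,y)$. For the absolute loss with $\Y=[-1,1]$ the two conditions coincide.

The consequences of stability are well understood. With probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
|R(A_S)-R_S(A_S)|\lesssim\gamma\log\frac e\delta+\sqrt{\frac{\log(e/\delta)}n}.
\end{equation}
\citet{BKZ20}, improving on \citet{FV19}, proved this with an extra factor $\log n$ in the first term. \citet{NN26a} removed that factor, and the resulting bound is optimal \citep{NN26b}; see also \citet{D26}. So a $\gamma$-stable algorithm that minimizes the empirical risk up to an error $\Delta$ learns at the rate $\gamma+\Delta+n^{-1/2}$.

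This leaves open how much the theory covers. \emph{For a given class, how small can $\gamma$ and the excess risk be at the same time? Can uniform stability always give the optimal rate?}

Uniform stability has long been viewed as restrictive \citep{KN02}, and empirical risk minimization (ERM) has been studied through weaker, probabilistic notions \citep{MNPR06,CR06}. The standard route to uniform stability is regularization. It requires a uniformly convex penalty, which ties it to online learnability \citep{SST11}. For general problems, \citet{SSSS10} showed by subsampling that learnability implies the existence of a stable learner. Running ERM on about $\gamma n/2$ randomly selected examples is $\gamma$-stable and gives
\begin{equation}\label{eq:subsample}
\E R(A_S)-\inf_{\F}R\lesssim\Rad_{\lfloor\gamma n/2\rfloor},
\end{equation}
where $\Rad_m$ is the worst-case Rademacher complexity of $\F$ on $m$ points. If $\Rad_m\sim m^{-1/2}$, balancing \eqref{eq:subsample} against $\gamma$ yields only $n^{-1/3}$.

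The work closest to ours is that of \citet{DF20}. For binary classes of VC dimension $d$ they obtained, up to logarithmic factors, the optimal bound
\begin{equation}\label{eq:df}
\E R(A_S)-\inf_{\F}R\lesssim\sqrt{\frac dn}+\frac d{\gamma n}.
\end{equation}
Their method uses one finite net. For a real-valued class with entropy $\eps^{-p}$ at scale $\eps$, one net costs $\eps+\eps^{-p}/(\gamma n)$, which is suboptimal by a polynomial factor for every $p>0$. Trade-offs between stability and accuracy in several specific estimation problems were studied by \citet{CLB26}.

We answer both questions for every class, up to logarithmic factors. The answer is a Legendre transform of the Rademacher complexity,
\begin{equation}\label{eq:phi}
\Phi(L)=\sup_{m\ge1}\Big(\Rad_m-\frac L{2m}\Big).
\end{equation}
In the following summary the class is normalized to have diameter of order one.
\begin{itemize}
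\item Theorem~\ref{thm:main} constructs an approximate empirical risk minimizer in $\F$ together with a $\gamma$-stable predictor that is close to it in $L_1$. For convex losses this gives a deterministic $\gamma$-stable algorithm such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:headline}
R(A_S)-\inf_\F R\lesssim\Rad_n+\Phi(\gamma n)\log^4n+\sqrt{\frac{\log(e/\delta)}n}.
\end{equation}
\item For the absolute loss, every $\gamma$-stable algorithm has worst-case expected excess risk at least $\Phi(\gamma n)$. Theorem~\ref{thm:char} deduces that the smallest possible sum of $\gamma$ and the excess risk lies between $\Rad_n$ and $C\Rad_n\log^2n$, and is within a factor $C\log^2n$ of the minimax excess risk over all algorithms.
\item There are no logarithmic losses for any class with $\Rad_m\sim m^{-1/p}$, $p>2$, or for sufficiently smooth H\"older classes. For the latter we also find the exact trade-off under the squared loss, where the rates are faster than $n^{-1/2}$ (Corollary~\ref{cor:exact}).
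\end{itemize}
The table compares \eqref{eq:subsample} with the optimal rates when $\gamma\lesssim\Rad_n$. Logarithms are omitted in its first row.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{excess risk at stability $\gamma$}&\multicolumn{2}{c}{best value of $\gamma+{}$excess risk}\\
$\Rad_m$&subsampling&optimal&subsampling&optimal\\\hline
$m^{-1/2}$&$(\gamma n)^{-1/2}$&$(\gamma n)^{-1}$&$n^{-1/3}$&$n^{-1/2}$\\
$m^{-1/p}$, $p>2$&$(\gamma n)^{-1/p}$&$(\gamma n)^{-1/(p-1)}$&$n^{-1/(p+1)}$&$n^{-1/p}$
\end{tabular}
\end{center}
Our algorithm is improper, meaning that its output need not lie in $\F$, and it is not computationally efficient. We make no claim about proper learning or about the general learning setting of \citet{SSSS10}.

\section{Preliminaries}

\subsection{Notation}

Throughout, $n\ge3$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\sim b$ if also $b\lesssim a$. The distribution of $X$ is $P_X$, and the empirical distribution of $x_1,\dots,x_n$ is $P_S$. We assume that the suprema and selections below are measurable, which is automatic for countably supported $P$.

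Expectation over the internal randomness of an algorithm is denoted by $\E_A$. A randomized algorithm is $\gamma$-stable if its outputs $h,h'$ on any two samples differing in one example can be coupled so that $\E\|h-h'\|_\infty\le\gamma$. Its mean $\E_Ah$ then satisfies \eqref{eq:stab}.

With independent uniform signs $\sigma_i$, set
\[
\Rad_m=\sup_{x_1,\dots,x_m\in\X}\E\sup_{f\in\F}\frac1m\sum_{i=1}^m\sigma_if(x_i).
\]
By convexity of the supremum, $\Rad_m$ is non-increasing and $m\Rad_m$ is non-decreasing. Symmetrization and contraction give
\begin{equation}\label{eq:symm}
\E\sup_{f\in\F}\big(R(f)-R_S(f)\big)\le2\Rad_n .
\end{equation}

A \emph{$u$-net on $U\subset\X$} is a subset of $\F$ such that each $f\in\F$ satisfies $\max_U|f-g|\le u$ for some $g$ in the subset. Let $N(u,k)$ be the least integer such that every set of at most $k$ points has a $u$-net of at most that size. Define
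\[
H(u,k)=1+\log N(u,k),\qquad H(u)=H(u,2n),\qquad D(\eps)=\int_{\eps/80}^1\sqrt{H(u)}\,du .
\]
Dudley's entropy bound implies $\Rad_n\lesssim D(1/n)/\sqrt n$.

\subsection{Random Subsamples and Soft Minima}

We use two standard tools. The first says that functions which are close on a random set are close at most other points. For a finite $U\subset\X$ and a distribution $Q$ on $\X$, let
\[
e_u(U,Q)=\sup\Big\{Q(|f-g|>5u):\ f,g\in\F,\ \max_U|f-g|\le u\Big\}.
\]

\begin{lemma}[Subsamples]\label{lem:sub}
If $U$ consists of $m$ independent draws from $Q$, then
\[
\E\exp\big(m\,e_u(U,Q)/4\big)\le\exp\big(3H(u,2m)\big).
\]
In particular, $\E e_u(U,Q)\le12H(u,2m)/m$.
\end{lemma}

The proof is the double sampling argument of Vapnik and Chervonenkis and is given in Appendix~\ref{app:sub}. The second tool is the exponential mechanism of \citet{MT07}.

\begin{lemma}[Soft minima]\label{lem:soft}
For $V\in\mathbb R^N$ and $\lambda>0$, let $\pi^V$ be the distribution on $\{1,\dots,N\}$ with $\pi^V_k\propto e^{-\lambda V_k}$. Then
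\[
\sum_k\pi_k^VV_k\le\min_kV_k+\frac{\log N}\lambda .
\]
If all coordinates of $V'-V$ lie in an interval of length $w$, then the total variation distance between $\pi^V$ and $\pi^{V'}$ is at most $\lambda w$.
\end{lemma}

\begin{proof}
The quantity $\lambda\sum_k\pi^V_kV_k$ equals the entropy of $\pi^V$ minus $\log\sum_ke^{-\lambda V_k}$, which gives the first claim. The second follows from $\pi^{V'}_k\ge e^{-\lambda w}\pi^V_k$.
\end{proof}

\section{Upper Bounds}

\subsection{Stabilizing Empirical Risk Minimization}

We allow an arbitrary penalty $\Omega:\F\to[0,\infty)$ that does not depend on the data. No convexity of $\F$, $\ell$ or $\Omega$ is needed in this subsection.

\begin{definition}\label{def:stab}
A \emph{$(\gamma,\Delta)$-stabilization} is a randomized algorithm that outputs $\hat f\in\F$ and $h:\X\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] The output $h$ is $\gamma$-stable.
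\item[(ii)] For every sample $S$,
\[
\E_A\big[R_S(\hat f)+\Omega(\hat f)\big]\le\inf_\F(R_S+\Omega)+\Delta
\qquad\text{and}\qquad
\E_A\|h-\hat f\|_{L_1(P_S)}\le\Delta .
\]
\item[(iii)] For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^n$,
\[
\E_A\|h-\hat f\|_{L_1(P_X)}\le\Delta+\frac{32\log(1/\delta)}n .
\]
\end{enumerate}
\end{definition}

Taking $h=0$ shows that $\Delta=1$ is always possible. Our main construction spreads the stability budget over dyadic scales.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le\eps\le1$. Put $r_j=2^{2-j}$ and let $J$ be the least integer with $r_{J+1}\le\eps/2$. Let $m_1,\dots,m_J$ be positive integers such that
\begin{equation}\label{eq:budget}
\sum_{j=1}^Jr_jm_j\le\frac{\gamma n}4 .
\end{equation}
Then there is a $(\gamma,\Delta)$-stabilization with
\[
\Delta=\eps-\gamma+27\sum_{j=1}^J\frac{r_jH(r_j/20,\,2m_j)}{m_j}.
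\]
\end{theorem}

\begin{proof}
Write $u_j=r_j/20$, $H_j=H(u_j,2m_j)$ and $T=\sum_jr_jH_j/m_j$. Since $r_j>\gamma/2$ for $j\le J$, condition \eqref{eq:budget} gives $m_j\le n$. In particular $T\ge1/n$.

A \emph{band} $B$ assigns to each $x\in\X$ a nonempty closed interval $B(x)\subset[-1,1]$. Its width is the supremum of the lengths of these intervals. Let $f^B(x)$ be the point of $B(x)$ nearest to $f(x)$. We have $|f^B-g^B|\le|f-g|$, and $f^{B'}=(f^B)^{B'}$ whenever $B'\subset B$ pointwise.

\medskip\noindent\emph{The algorithm.}
We maintain a nonempty set $G_j\subset\F$ and a band $B_j$ of width at most $r_j$, starting from $G_1=\F$ and $B_1\equiv[-1,1]$. Stage $j=1,\dots,J$ has four steps.
\begin{enumerate}
\item Draw a fresh uniformly random subset $I_j\subset\{1,\dots,n\}$ of size $m_j$, and let $U_j=\{x_i:i\in I_j\}$.
\item Take a smallest $u_j$-net $g_1,g_2,\dots$ of $\F$ on $U_j$, by a fixed rule that depends only on $j$ and $U_j$. Assign each $f\in G_j$ to the first $g_k$ with $\max_{U_j}|f-g_k|\le u_j$. This splits $G_j$ into at most $e^{H_j}$ cells $C_k$. Discard the empty ones.
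\item Give each cell the score
\[
V_k=\inf_{f\in C_k}\big\{R_S(f^{B_j})+\Omega(f)\big\},
\]
and draw $k$ with probability proportional to $e^{-\lambda_jV_k}$, where $\lambda_j=m_j/(2r_j)$.
\item Set $G_{j+1}=C_k$ and $B_{j+1}(x)=\{a\in B_j(x):|a-g_k^{B_j}(x)|\le r_j/4\}$.
\end{enumerate}
Each new interval is nonempty and has length at most $r_j/2=r_{j+1}$.

After stage $J$, choose $\hat f\in G_{J+1}$ minimizing $R_S(f^{B_{J+1}})+\Omega(f)$ over $G_{J+1}$ up to $1/n$. Let $B_*(x)$ consist of the points of $B_{J+1}(x)$ within $\gamma/4$ of its midpoint, and output $h=\hat f^{B_*}$. Since $r_{J+1}\le\eps/2$,
\begin{equation}\label{eq:last}
\|h-\hat f^{B_{J+1}}\|_\infty\le(\eps-\gamma)/4 .
\end{equation}

\medskip\noindent\emph{Stability.}
Let $S'$ be obtained from $S$ by replacing $(x_i,y_i)$ with $(x_i',y_i')$. Run the algorithm on both samples with the same sets $I_j$. Suppose that the two runs enter stage $j$ with the same pair $(G_j,B_j)$.

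With probability $1-m_j/n$ we have $i\notin I_j$, and then the two runs use the same net and the same cells. For every $f$,
\[
R_{S'}(f^{B_j})-R_S(f^{B_j})=\frac1n\Big(\ell(f^{B_j}(x_i'),y_i')-\ell(f^{B_j}(x_i),y_i)\Big).
\]
As $f$ varies, each of the two losses stays in an interval of length $r_j$. Hence the differences between the scores in the two runs lie in one interval of length $2r_j/n$. By Lemma~\ref{lem:soft}, the choices of $k$ can be coupled to agree except with probability $2\lambda_jr_j/n=m_j/n$.

The runs therefore first separate at stage $j$ with probability at most $2m_j/n$. In that event both outputs lie in the common band $B_j$, so they differ by at most $r_j$ everywhere. If the runs never separate, both outputs lie in the same band $B_*$, of width at most $\gamma/2$. By \eqref{eq:budget},
\[
\E\|h-h'\|_\infty\le\frac\gamma2+\sum_{j=1}^J\frac{2m_j}n\,r_j\le\gamma .
\]
This proves (i).

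\medskip\noindent\emph{The effect of the bands.}
For a distribution $Q$ on $\X$, write $e_j(Q)=e_{u_j}(U_j,Q)$. Let $k$ be the index drawn at stage $j$, and let $f\in G_{j+1}$. Then $|f-g_k|\le u_j$ on $U_j$, so $|f-g_k|\le5u_j=r_j/4$ outside a set of $Q$-measure at most $e_j(Q)$. At each $x$ outside this set, $f^{B_j}(x)\in B_{j+1}(x)$ and thus $f^{B_{j+1}}(x)=f^{B_j}(x)$. At the remaining points these two values differ by at most $r_j$. Consequently
\begin{equation}\label{eq:step}
\|f^{B_{j+1}}-f^{B_j}\|_{L_1(Q)}\le r_je_j(Q)\qquad\text{for all }f\in G_{j+1}.
\end{equation}
The function $\hat f$ belongs to every $G_j$, and $\hat f^{B_1}=\hat f$. Summing \eqref{eq:step} gives
\begin{equation}\label{eq:close}
\|\hat f^{B_{J+1}}-\hat f\|_{L_1(Q)}\le\sum_{j=1}^Jr_je_j(Q).
\end{equation}

\medskip\noindent\emph{Guarantees on a fixed sample.}
We can generate $I_j$ by drawing $m_j$ indices with replacement and then adding uniformly random new indices until there are $m_j$ distinct ones. Enlarging $U$ cannot increase $e_u(U,Q)$. So Lemma~\ref{lem:sub} gives
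\begin{equation}\label{eq:ej}
\E_Ae_j(P_S)\le12H_j/m_j .
\end{equation}
Together with \eqref{eq:last} and \eqref{eq:close}, this proves the second part of (ii).

Let $W_j=\inf_{f\in G_j}\{R_S(f^{B_j})+\Omega(f)\}$. The smallest score at stage $j$ equals $W_j$. By \eqref{eq:step}, the selected cell satisfies $W_{j+1}\le V_k+r_je_j(P_S)$. Lemma~\ref{lem:soft} and \eqref{eq:ej} now give
\[
\E_AW_{j+1}\le\E_AW_j+\frac{H_j}{\lambda_j}+\frac{12r_jH_j}{m_j}=\E_AW_j+\frac{14r_jH_j}{m_j}.
\]
Using \eqref{eq:close} once more,
\[
\E_A\big[R_S(\hat f)+\Omega(\hat f)\big]\le\E_AW_{J+1}+\frac1n+12T\le W_1+27T .
\]
Since $W_1=\inf_\F(R_S+\Omega)$, property (ii) follows.

\medskip\noindent\emph{The guarantee on the population.}
Let $S\sim P^n$ and $Z_j=\E_Ae_j(P_X)$. This is a $U$-statistic of order $m_j$. Put $b=\lfloor n/m_j\rfloor$. Following \citet{H63}, we write $Z_j$ as an average, over permutations of the sample, of the mean of $e_{u_j}(\cdot,P_X)$ over $b$ disjoint blocks of size $m_j$. The blocks are independent, so Jensen's inequality and Lemma~\ref{lem:sub} give
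\[
\E\exp\Big(\frac{bm_j}4\Big(Z_j-\frac{12H_j}{m_j}\Big)\Big)\le1 .
\]
Since $bm_j\ge n/2$, Jensen's inequality allows us to replace $bm_j/4$ by $n/8$. The weights $r_j/4$ have sum at most one, so convexity of the exponential yields
\[
\E\exp\Big(\frac n{32}\Big(\sum_jr_jZ_j-12T\Big)\Big)\le1 .
\]
Markov's inequality, \eqref{eq:last} and \eqref{eq:close} prove (iii).
\end{proof}

\begin{remark}
A single stage without bands is essentially the algorithm of \citet{DF20}, which builds a net from a random subsample and applies the exponential mechanism to it. Exponential weights on a hierarchy of nets are known in online learning \citep{CGGG17}. Shrinking the feasible region in stages is used in private convex optimization \citep{FKT20}.

The difficulty here is that the nets depend on the data and control only most points, while uniform stability concerns every training point and every test point. The bands address both. They limit the effect of one example on the scores to order $r_j/n$, and the effect of a changed choice on the prediction to $r_j$. Moreover, a cell is scored by an infimum over all its members. A coarse decision therefore does not depend on the larger, more easily perturbed subsamples used at finer scales.
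\end{remark}

\begin{remark}
The proof applies unchanged to predictions in $[-1,1]^k$ and losses that are Lipschitz in the maximum norm. One replaces intervals by boxes and absolute values by that norm.
\end{remark}

\subsection{Consequences for Learning Rates}

Optimizing the subsample sizes produces the square of Dudley's integral.

\begin{corollary}\label{cor:dudley}
For all $0<\gamma\le\eps\le1$ there is a $(\gamma,\Delta)$-stabilization with
\[
\Delta\lesssim\eps-\gamma+\frac{D(\eps)^2}{\gamma n}.
\]
\end{corollary}

\begin{proof}
Let $\Gamma=\sum_{j\le J}r_j\sqrt{H(r_j/20)}$. As $H$ is non-increasing and $r_J>\eps/2$, we have $2\le\Gamma\le40D(\eps)$. Put $\mu_j=\gamma n\sqrt{H(r_j/20)}/(4\Gamma)$. If some $\mu_j<1$, then $\Gamma^2/(\gamma n)>1/2$ and the trivial stabilization suffices. Otherwise the integers $m_j=\lfloor\mu_j\rfloor\ge\mu_j/2$ satisfy \eqref{eq:budget}, and the sum in Theorem~\ref{thm:main} is at most $8\Gamma^2/(\gamma n)$.
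\end{proof}

For convex losses the randomness can be averaged out.

\begin{corollary}\label{cor:risk}
Suppose that $\ell$ is convex in its first argument. Given a $(\gamma,\Delta)$-stabilization with $\Omega=0$, put $A_S=\E_Ah$. Then $A$ is deterministic and $\gamma$-stable, and $R_S(A_S)\le\inf_\F R_S+2\Delta$ for every $S$. Moreover,
\[
\E R(A_S)-\inf_\F R\le2\Delta+2\Rad_n+\frac{32}n,
\]
and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(A_S)-\inf_\F R\lesssim\Delta+\Rad_n+\sqrt{\frac{\log(e/\delta)}n}.
\]
\end{corollary}

\begin{proof}
Stability and the empirical bound follow from (i), (ii) and Jensen's inequality. In the same way,
\[
R(A_S)\le\inf_\F R_S+\Delta+\sup_\F(R-R_S)+\E_A\|h-\hat f\|_{L_1(P_X)} .
\]
The last term is controlled by (iii), which also bounds its mean by $\Delta+32/n$. The mean of $\inf_\F R_S+\sup_\F(R-R_S)$ is at most $\inf_\F R+2\Rad_n$ by \eqref{eq:symm}. McDiarmid's inequality controls its deviations. Finally, the term $\log(e/\delta)/n$ is at most its square root unless the claimed bound is trivial.
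\end{proof}

For a non-convex loss, the same risk bounds hold for $\E_AR(h)$.

\section{Lower Bounds}\label{sec:lower}

Let $\M_n(\gamma)$ be the minimax excess risk of $\gamma$-stable algorithms under the absolute loss $\ell(a,y)=|a-y|$ with $\Y=[-1,1]$:
\[
\M_n(\gamma)=\inf_{A\ \gamma\text{-stable}}\ \sup_P\Big(\E R(A_S)-\inf_\F R\Big).
\]
Let $\M_n$ be the same quantity without the stability constraint. By \eqref{eq:symm}, $\M_n\le2\Rad_n$. Improper algorithms are allowed in both definitions. Randomization does not help, since replacing an output by its mean preserves stability and does not increase a convex loss.

\begin{proposition}\label{prop:lower}
For every class $\F$ and every $\gamma>0$, we have $\M_n(\gamma)\ge\Phi(\gamma n)$.
\end{proposition}

\begin{proof}
Fix $m$ and points $x_1,\dots,x_m$, not necessarily distinct. Draw uniform signs $\sigma_1,\dots,\sigma_m$. Let $P_\sigma$ be the law of $(x_I,\sigma_I)$ for a uniform index $I$. The risk of $h:\X\to[-1,1]$ is $1-\frac1m\sum_i\sigma_ih(x_i)$.

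Generate the sample from $n$ independent indices, and let $N_i$ be the number of occurrences of $i$. Flipping $\sigma_i$ changes $N_i$ examples, so it changes $A_S(x_i)$ by at most $\gamma N_i$. Hence $\E\sigma_iA_S(x_i)\le\gamma\E N_i/2=\gamma n/(2m)$. The expected excess risk, averaged over $\sigma$, is therefore at least
\[
\E\sup_{f\in\F}\frac1m\sum_{i=1}^m\sigma_if(x_i)-\frac{\gamma n}{2m}.
\]
Take the supremum over the points and over $m$.
\end{proof}

To compare this with the upper bound, we extract hard problems from large entropy. Say that $\F$ \emph{contains a $(u,d)$-cube} if there are distinct points $x_1,\dots,x_d$ and numbers $a_i,b_i\in[-1,1]$ with $b_i-a_i\ge u/2$ such that each vertex of $\prod_i\{a_i,b_i\}$ is within $u/(100n)$, in the maximum norm, of $(f(x_i))_{i\le d}$ for some $f\in\F$. We fix the scale of the class by assuming that
\begin{equation}\label{eq:norm}
f(x)-g(x)\ge1\quad\text{for some }f,g\in\F\text{ and }x\in\X .
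\end{equation}

\begin{lemma}\label{lem:cube}
Assume \eqref{eq:norm} and let $\frac1{80n}\le u\le\frac1{10}$. Then $\F$ contains a $(u,d)$-cube with $1\le d\le2n$ and $H(u)\lesssim d\log^2n$.
\end{lemma}

\begin{lemma}\label{lem:hard}
If $\F$ contains a $(u,d)$-cube, then $\Phi(L)\gtrsim\min\{u,u^2d/L\}$ for every $L>0$. If also $d\le2n$, then $\M_n\gtrsim u\sqrt{d/n}$.
\end{lemma}

Lemma~\ref{lem:cube} uses the counting argument of \citet{ABCH97}; see \citet{JPR25} for a closely related version. Lemma~\ref{lem:hard} uses Khintchine's inequality and Assouad's method. Both are proved in Appendix~\ref{app:cube}. We can now state the characterization.

\begin{theorem}\label{thm:char}
Assume \eqref{eq:norm} and let $1/n\le\gamma\le1$. For every $1$-Lipschitz loss and every penalty, there is a $(\gamma,\Delta)$-stabilization with
\begin{equation}\label{eq:delta}
\Delta\lesssim\min\Big\{\Phi(\gamma n),\frac{\M_n^2}\gamma\Big\}\log^4n .
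\end{equation}
In particular, \eqref{eq:headline} holds for convex losses. For the absolute loss,
\begin{equation}\label{eq:twosided}
\frac{\Rad_n}{\log^2n}+\Phi(\gamma n)\ \lesssim\ \M_n(\gamma)\ \lesssim\ \Rad_n+\Phi(\gamma n)\log^4n ,
\end{equation}
and
\begin{equation}\label{eq:equiv}
\Rad_n\ \le\ \inf_{\gamma>0}\big(\gamma+\M_n(\gamma)\big)\ \lesssim\ \M_n\log^2n\ \le\ 2\Rad_n\log^2n .
\end{equation}
\end{theorem}

\begin{proof}
For $u\in[\frac1{80n},\frac1{10}]$, let $d(u)$ be given by Lemma~\ref{lem:cube}. By Lemma~\ref{lem:hard},
\[
\sqrt{H(u)}\lesssim\sqrt{d(u)}\,\log n\lesssim\frac{\sqrt n\,\M_n\log n}u .
\]
For larger $u$ we use $H(u)\le H(1/10)$. Integration gives
\begin{equation}\label{eq:D}
D(1/n)\lesssim\sqrt n\,\M_n\log^2n .
\end{equation}
Corollary~\ref{cor:dudley} with $\eps=\gamma$ now gives the second bound in \eqref{eq:delta}.

For the first bound, write $L=\gamma n$ and $\Phi=\Phi(L)$. By Lemma~\ref{lem:hard}, there is an absolute constant $C_0$ with $\min\{u,u^2d(u)/L\}\le C_0\Phi$. Put $\eps=\max\{\gamma,81C_0\Phi\}$. If $\eps>1$, then $\Phi\gtrsim1$ and the trivial stabilization suffices. Otherwise, each $u\in[\eps/80,1/10]$ exceeds $C_0\Phi$, which forces $d(u)\le C_0L\Phi/u^2$. Integrating as before gives $D(\eps)\lesssim\sqrt{L\Phi}\,\log^2n$. Since $\eps-\gamma\lesssim\Phi$, Corollary~\ref{cor:dudley} completes the proof of \eqref{eq:delta}.

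The upper bound in \eqref{eq:twosided} follows from Corollary~\ref{cor:risk}, because $n\Rad_n\ge\Rad_1\ge1/2$. Dudley's bound and \eqref{eq:D} give
\begin{equation}\label{eq:RM}
\Rad_n\lesssim\M_n\log^2n .
\end{equation}
Together with $\M_n\le\M_n(\gamma)$ and Proposition~\ref{prop:lower}, this gives the lower bound in \eqref{eq:twosided}.

The first inequality in \eqref{eq:equiv} is Proposition~\ref{prop:lower} with $m=n$ in \eqref{eq:phi}. The second is trivial if $\M_n\log^2n>1$. Otherwise take $\gamma=\max\{\M_n\log^2n,1/n\}$. By \eqref{eq:delta} and \eqref{eq:RM}, each of $\gamma$, $\Delta$, $\Rad_n$ and $1/n$ is at most a constant times $\M_n\log^2n$. Apply Corollary~\ref{cor:risk}.
\end{proof}

In the following cases the logarithmic factors disappear. The first makes no assumption on the class beyond its Rademacher complexity.

\begin{corollary}\label{cor:exact}
The following hold with constants that depend on $\F$ but not on $n$ or $\gamma$.
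\begin{enumerate}
\item[(a)] If $\Rad_m\sim m^{-1/p}$ for all $m$, where $p>2$, then
\[
\M_n(\gamma)\sim(\gamma n)^{-1/(p-1)}\qquad\text{for }1/n\le\gamma\le n^{-1/p}.
\]
\item[(b)] Let $\F$ be the unit H\"older ball of smoothness $s$ on $[0,1]^k$, with $p=k/s<2$, and let $1/n\le\gamma\le1$. Then
\[
\M_n(\gamma)\sim n^{-1/2}+\frac1{\gamma n},\qquad
\M_n^{\mathrm{sq}}(\gamma)\sim n^{-2/(2+p)}+\frac1{\gamma n},
\]
where $\M_n^{\mathrm{sq}}(\gamma)$ is defined like $\M_n(\gamma)$ for the loss $(a-y)^2/4$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:exact}.

\section{Discussions}

We keep assumption \eqref{eq:norm} and take the loss to be convex.

\paragraph{What the Stability Bound Can Prove}
Take $\gamma=\min\{1,\Rad_n\log^2n\}$, or $\gamma=1/n$ if that is larger. Theorem~\ref{thm:char} and Corollary~\ref{cor:risk} give a deterministic $\gamma$-stable algorithm whose empirical risk exceeds the minimum over $\F$ by $O(\gamma)$ on every sample. Inequality \eqref{eq:gen} alone then certifies the rate $\Rad_n\log^2n$ at constant confidence. Conversely, by \eqref{eq:equiv}, no choice of algorithm allows \eqref{eq:gen} to certify a distribution-free rate below $\Rad_n$ for the absolute loss. In this setting, uniform stability and uniform convergence have the same power up to logarithmic factors.

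\paragraph{Recovering \eqref{eq:df}}
For a $\{-1,1\}$-valued class of VC dimension $d\ge1$, Sauer's lemma gives $H(u)\lesssim d\log n$. Corollary~\ref{cor:dudley} then gives $\Delta\lesssim d\log n/(\gamma n)$, which recovers \eqref{eq:df}. For the non-decreasing functions from $\mathbb R$ to $[-1,1]$ we have $H(u)\lesssim u^{-1}\log n$, and still $\Delta\lesssim\log n/(\gamma n)$. On this class, subsampling and a single net both give about $(\gamma n)^{-1/2}$.

\paragraph{Targeted Poisoning}
Suppose that an adversary sees the sample and the test example, and then replaces up to $b$ training examples, where $1\le b\le n$. Let $\M_n^{(b)}$ be the minimax expected excess absolute loss against this adversary, over all deterministic algorithms. For VC classes, \citet{CKMW25} found the rate $\sqrt{db/n}$ up to logarithms for randomized classifiers. For a general class, with $m=\lceil n/b\rceil$, we obtain
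\begin{equation}\label{eq:poison}
\frac{\Rad_m}{\log^3n}\lesssim\M_n^{(b)}\lesssim\Rad_m\log^4n .
\end{equation}
So the attack has the same effect as dividing the sample size by $b$.

For the upper bound, the two monotonicity properties of the Rademacher complexity give
\begin{equation}\label{eq:phim}
\Phi(2m\Rad_m)\le\Rad_m .
\end{equation}
Take $\gamma=2m\Rad_m/n\ge1/n$. If $\gamma>1$, then $\Rad_m>1/2$ and there is nothing to prove. Otherwise apply \eqref{eq:twosided}, and note that the adversary changes the prediction by at most $\gamma b\le4\Rad_m$.

For the lower bound, use the construction of Proposition~\ref{prop:lower} with $2m$ points. If the test index $i$ has $N_i\le b$, the adversary sets the labels of its occurrences to $+1$. The prediction is then independent of $\sigma_i$ and has expected loss $1$. Since $\E N_i\le b/2$, Chernoff's bound gives $\M_n^{(b)}\ge\Rad_{2m}-e^{-b/6}$. We have $\Rad_{2m}\ge\Rad_m/2\ge1/(4n)$, so this is at least $\Rad_m/4$ when $b\ge6\log(8n)$. For smaller $b$, combine $\Rad_m\le b\Rad_n$ with \eqref{eq:RM} and $\M_n\le\M_n^{(b)}$.

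\paragraph{Private Prediction}
Adding Laplace noise of scale $\gamma/\eta$ to $A_S(x)$ and projecting onto $[-1,1]$ makes a single prediction $\eta$-differentially private, in the model of \citet{DwF18}. For $1/n\le\eta\le1$, take $m=\lceil\eta n\rceil$ and $\gamma=2m\Rad_m/n$ as above. By \eqref{eq:phim}, the expected excess risk is $O(\Rad_{\lceil\eta n\rceil}\log^4n)$. In view of \eqref{eq:RM}, private prediction with constant $\eta$ attains the minimax rate for the absolute loss on every class, up to logarithmic factors.

\section{Open Questions}

We do not know the smallest possible logarithmic factors in \eqref{eq:twosided} and \eqref{eq:equiv}. Ours come from summing over scales and from Lemma~\ref{lem:cube}. A construction that works directly with Rademacher averages might reduce them.

The algorithm enumerates nets and optimizes truncated losses over their cells. It would be useful to obtain the same trade-off with polynomially many calls to an ERM oracle.

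Finally, regularization gives uniformly stable algorithms for infinite-dimensional convex problems in which uniform convergence fails \citep{SSSS10}. Theorem~\ref{thm:main} does not cover them. We ask whether one characterization includes both situations, for instance for classes of Hilbert space valued functions under convex Lipschitz losses.

\appendix

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

Write $N=N(u,2m)$ and $\xi=m\,e_u(U,Q)$, and fix $t\ge8$. Let $U'$ consist of $m$ further independent draws from $Q$.

If $\xi>t$, there are $f,g\in\F$ with $|f-g|\le u$ on $U$ and $Q(|f-g|>5u)>t/m$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $t/2$ of the draws in $U'$ satisfy $|f-g|>5u$. Take a $u$-net of size at most $N$ that depends only on the set $U\cup U'$, and approximate $f,g$ by its members $\tilde f,\tilde g$. The inequality $|\tilde f-\tilde g|>3u$ then holds at none of the draws in $U$ and at $t/2$ or more of the draws in $U'$.

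Now swap the $i$-th draws of $U$ and $U'$ with probability $1/2$, independently for each $i$. This preserves the joint law and the net. For a fixed pair $(\tilde f,\tilde g)$, the last event has probability at most $2^{-t/2}$ over the swaps. Thus
\[
\Prob(\xi>t)\le2N^2\,2^{-t/2}\le2N^2e^{-t/3}.
\]
Integrating the tail,
\[
\E e^{\xi/4}\le e^2+\frac{N^2}2\int_8^\infty e^{-t/12}\,dt\le e^2+6N^2\le e^{3H(u,2m)} .
\]
The bound on the mean follows from Jensen's inequality. \qed

\section{Proofs of Lemmas~\ref{lem:cube} and~\ref{lem:hard}}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Choose a set of at most $2n$ points whose smallest $u$-net has size $N(u,2n)$. A maximal family of functions with pairwise distances greater than $u$ on this set is a net, so it has at least that many members. Round their values, with error at most $u/(100n)$, to a grid in $[-1,1]$ with $K\lesssim n^2$ points. We obtain a set $A_0$ of at least $N(u,2n)$ vectors, any two of which differ by at least $u/2$ in some coordinate.

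A \emph{triple} $(i,a,b)$ consists of a coordinate $i$ and grid points $a,b$ with $b-a\ge u/2$. There are at most $nK^2$ triples. A \emph{cube} of a nonempty set $A\subset A_0$ is a set of triples with distinct coordinates such that every choice of $a$ or $b$ in each triple is realized by a vector of $A$. Let $t(A)$ be the number of cubes, including the empty one, and put $M=3nK^2$. We claim that
\begin{equation}\label{eq:count}
t(A)\ge|A|^{1/\log_2M}.
\end{equation}

This is clear for $|A|=1$. Otherwise, form at least $|A|/3$ disjoint pairs of vectors. Each pair takes the values $a$ and $b$ at coordinate $i$ for some triple $(i,a,b)$, and one triple serves at least $|A|/M$ pairs. Let $A_a$ and $A_b$ be the sets of vectors in $A$ whose $i$-th coordinate is $a$ and $b$, respectively. Both have size at least $|A|/M$. A cube of either set is a cube of $A$ and does not use coordinate $i$. A cube of both sets gives a further cube of $A$ when $(i,a,b)$ is added. By induction,
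\[
t(A)\ge t(A_a)+t(A_b)\ge2(|A|/M)^{1/\log_2M}=|A|^{1/\log_2M},
\]
which proves \eqref{eq:count}.

Let $d\le2n$ be the largest number of triples in a cube of $A_0$. Then $t(A_0)\le(nK^2+1)^d\le M^d$, so $\log_2N(u,2n)\le d\log_2^2M$. Assumption \eqref{eq:norm} gives $N(u,2n)\ge2$. Hence $d\ge1$ and $H(u)\lesssim d\log^2n$. A cube of $A_0$ with $d$ triples gives a $(u,d)$-cube in $\F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Put $s_i=(a_i+b_i)/2$ and $w_i=(b_i-a_i)/2\ge u/4$. For every sign vector $\sigma$, some $f\in\F$ satisfies $\sigma_i(f(x_i)-s_i)\ge u/5$ for all $i$. Repeat each $x_i$ exactly $k$ times in the definition of $\Rad_{kd}$. A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/2}$, so $\Rad_{kd}\ge u/(8\sqrt k)$. With $k=\lceil(8L/(ud))^2\rceil$,
\[
\Phi(L)\ge\frac u{8\sqrt k}-\frac L{2kd}\ge\frac u{16\sqrt k}\gtrsim\min\Big\{u,\frac{u^2d}L\Big\}.
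\]

For the second claim, let $d\le2n$ and $0<\theta\le\frac16\sqrt{d/n}$, so that $\theta\le1/4$. Draw $\sigma$ uniformly from $\{-1,1\}^d$. Given $\sigma$, observe $n$ independent copies of $(I,\xi)$, where $I$ is uniform on $\{1,\dots,d\}$ and $\xi$ is a sign with $\E[\xi\mid I]=\theta\sigma_I$. The Kullback--Leibler divergence between the laws of the observations for two vectors $\sigma$ that differ in one coordinate is
\[
\frac nd\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{8n\theta^2}{3d}\le\frac12 .
\]
By Pinsker's inequality, every statistic $t_i$ with values in $[-1,1]$ satisfies
\begin{equation}\label{eq:test}
\E\sigma_it_i\le\tfrac12 .
\end{equation}

Now take $\theta=\frac16\sqrt{d/n}$ and $(X,Y)=(x_I,s_I+w_I\xi)$. Let $t_i$ be the projection of $(A_S(x_i)-s_i)/w_i$ onto $[-1,1]$. The conditional risk of $A_S$ at $x_i$ is at least $w_i(1-\theta\sigma_it_i)$. Some $f\in\F$ has conditional risk at most $w_i(1-\theta)+u/(100n)$ at every $x_i$. By \eqref{eq:test},
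\[
\M_n\ge\frac{\theta u}8-\frac u{100n}\ge\frac u{100}\sqrt{\frac dn}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Write $L=\gamma n\ge1$. Constants in this appendix may depend on $\F$.

\paragraph{Part (a).}
The lower bound follows from Proposition~\ref{prop:lower} by taking $m=\lceil(CL)^{p/(p-1)}\rceil$ in \eqref{eq:phi}, with $C$ large enough.

For the upper bound we first show that
\begin{equation}\label{eq:entropy}
H(u,k)\lesssim u^{-p}\log^2(e+ku^p)\qquad(0<u\le1).
\end{equation}
Recall that $d$ points are shattered at scale $t$ if there are levels $s_i$ such that, for every sign vector $\sigma$, some $f$ satisfies $\sigma_i(f(x_i)-s_i)\ge t$ for all $i$. For our class this implies $\Rad_d\ge t$, and so $d\lesssim t^{-p}$.

We use the following consequence of Theorem~4.4 of \citet{RV06}. There are absolute constants $c,C>0$ such that a subset of $[-1,1]^k$ that shatters at most $v$ coordinates at scale $c$, where $1\le v\le k$, can be covered by $\exp(Cv\log^2(e^2k/v))$ balls of radius $1/2$ in the maximum norm.

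Restrict $\F$ to $k$ points and cover it by the single ball $[-1,1]^k$. Halve the radius repeatedly, applying the cited result to the part of the class inside each ball, shifted and rescaled. Passing from radius $t$ to $t/2$ multiplies the number of balls by at most $\exp(C't^{-p}\log^2(e+kt^p))$. Stop as soon as the radius is at most $u/2$, and pick one function from each ball that meets the class. Summing the exponents over dyadic $t$ gives \eqref{eq:entropy}.

Let $\eps=C_1L^{-1/(p-1)}$ with a large constant $C_1\ge1$. The assumption $\gamma\le n^{-1/p}$ gives $\eps\ge n^{-1/p}\ge\gamma$. We may assume $\eps\le1$, as otherwise the upper bound is trivial. In Theorem~\ref{thm:main} take $m_j=\lceil(\eps r_j)^{-p/2}\rceil\sim(\eps r_j)^{-p/2}$. Since $p>2$ and $r_j>\eps/2$,
\[
\sum_jr_jm_j\lesssim\eps^{-p/2}\sum_jr_j^{1-p/2}\lesssim\eps^{1-p}=C_1^{1-p}L .
\]
So \eqref{eq:budget} holds for $C_1$ large enough. By \eqref{eq:entropy},
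\[
\sum_j\frac{r_jH(r_j/20,2m_j)}{m_j}\lesssim\eps\sum_j\Big(\frac{r_j}\eps\Big)^{1-p/2}\log^2\Big(e+\frac{r_j}\eps\Big)\lesssim\eps .
\]
Thus $\Delta\lesssim\eps$. Since also $\Rad_n+1/n\lesssim\eps$, Corollary~\ref{cor:risk} finishes the proof.

\paragraph{Part (b).}
The H\"older ball is convex and compact in the supremum norm, and its entropy in that norm is $O(u^{-p})$ \citep{KT59}. Using disjoint bump functions, for every $d$ one finds $d$ points on which $\F$ realizes all vectors of maximum norm at most $cd^{-1/p}$, for some constant $c\in(0,1]$.

As $p<2$, we have $D(\gamma)\lesssim1$ and $\Rad_n\lesssim n^{-1/2}$. Corollary~\ref{cor:dudley} with $\eps=\gamma$ gives $\Delta\lesssim1/L$ for either loss. For the absolute loss, the upper bound follows from Corollary~\ref{cor:risk}. The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:hard} with $d=1$.

For the squared loss, let $f^*$ minimize $R$ over $\F$. Convexity gives the Bernstein condition $\|f-f^*\|_{L_2(P_X)}^2\le4(R(f)-R(f^*))$. Under this condition and the entropy bound, the standard localization inequality \citep[Theorem~3.3, combined with Dudley's bound]{BBM05} states that
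\[
\E\sup_{f\in\F}\Big[R(f)-R(f^*)-2\big(R_S(f)-R_S(f^*)\big)\Big]\lesssim n^{-2/(2+p)} .
\]
Apply it to $\hat f$ and use properties (ii) and (iii) with $\Omega=0$. The algorithm $A_S=\E_Ah$ then satisfies $\E R(A_S)-R(f^*)\lesssim n^{-2/(2+p)}+\Delta$.

For the first term of the lower bound, take $d=\lceil n^{p/(2+p)}\rceil$ points as above and put
\[
\theta=\min\Big\{cd^{-1/p},\tfrac16\sqrt{d/n}\Big\}\sim n^{-1/(2+p)} .
\]
Let $(X,Y)=(x_I,\xi)$ in the model leading to \eqref{eq:test}. The regression function $x_i\mapsto\theta\sigma_i$ is realized in $\F$. By \eqref{eq:test}, the sign of $A_S(x_i)$ differs from $\sigma_i$ with probability at least $1/4$. So the expected excess risk is at least $\theta^2/16$.

For the second term, take two points $x_0,x_1$ on which $\F$ realizes $[-a,a]^2$, where $a=c2^{-1/p}$. For a uniform sign $\sigma$, put mass $w=a/(2L)$ on $(x_1,\sigma)$ and mass $1-w$ on $(x_0,0)$. Some $f\in\F$ has risk $w(1-a)^2/4\le w(1-a)/4$, while $R(A_S)\ge w(1-2\sigma A_S(x_1))/4$. As in Proposition~\ref{prop:lower}, stability gives $\E\sigma A_S(x_1)\le Lw/2$. The expected excess risk is therefore at least $w(a-Lw)/4=a^2/(16L)$. \qed

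\end{document}
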